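\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\el}{\varepsilon_\lambda}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Activity and attenuation from known movement]{When known movement identifies both activity and attenuation in positron emission tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

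\begin{abstract}
In Positron Emission Tomography (PET) without time of flight, a change of attenuation can be mistaken for a change of activity.
We show that movement of the patient can remove this ambiguity.
In our model all lines are observed, and both images are transported, with conservation of mass, by a known movement which is real-analytic in space.
Under an explicit non-degeneracy condition, the count rates over an arbitrarily short time determine both images among compactly supported $C^2$ functions, provided the attenuation is known on one half-space meeting the activity.
For any activity, the condition holds after an arbitrarily small perturbation of the movement.
We then consider activities near a smooth non-degenerate one and attenuations known outside a compact subset of the active region, both bounded in a Sobolev space of high enough order.
On these classes the problem is Lipschitz stable, and list-mode data yield both images at the minimax rate of PET with known attenuation.
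In the plane, no polynomial rate is possible if the movement is rigid.
\end{abstract}

\maketitle

\section{Introduction}

In Positron Emission Tomography (PET), each recorded event consists of a time and of a line $\ell$ along which two photons have left the body.
For a static activity $f$ and attenuation coefficient $a$ on $\RR^p$, events occur at a rate proportional to
\[
e^{-Xa(\ell)}\,Xf(\ell),
\]
where $X$ denotes integration along lines.
Reconstructing $f$ thus requires $a$, which is normally taken from a CT scan.
That scan adds dose, is unavailable on some devices, and is out of phase with a breathing patient.

The \emph{identification problem} asks for both images from the emission data alone, and goes back at least to~\cite{Censor}.
Joint reconstructions suffer from \emph{cross-talk}, whereby an error in one image compensates for an error in the other~\cite{Nuyts}, and uniqueness is well known to fail for radial images.
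Existing remedies use additional measurements, above all time of flight, which determines $Xa$ on the active lines up to a constant~\cite{DRN}, and more recently detector-scattered coincidences~\cite{DS}.
In single-photon tomography, Stefanov~\cite{Stefanov} proved generic local uniqueness and H\"older stability under a non-trapping condition; see also~\cite{HR} for piecewise constant attenuations.
Stefanov's argument exploits the difference between the two orientations of a line, which PET does not have.

Movement is usually regarded as one more obstacle.
Pouchol and Verdier~\cite{PV} modelled PET with a known continuous movement by a time-space Poisson process, and suggested including attenuation through an aligned CT scan.
Algorithms for moving patients likewise start from a known attenuation map~\cite{Bousse} or use time of flight~\cite{Elhamiasl}, while the analysis of dynamic Radon data in~\cite{HQ} concerns a single image.
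We know of no uniqueness or stability theorem in which the movement is what reveals the attenuation.

A simple example suggests that it can.
If a planar object is dilated by a factor $c$ with conservation of mass, the rate on the dilated line is $c^{-1}e^{-Xa(\ell)/c}Xf(\ell)$.
Two values of $c$ then give both $Xf(\ell)$ and $Xa(\ell)$ on every active line.
A general deformation, however, bends lines.
Measurements taken at different times then concern different curves in the body, and cannot be compared one by one.

\subsection*{Contributions.}
We work in dimension $p\geq2$, with all lines observed and a known, spatially analytic movement acting on both images with conservation of mass.
Our non-degeneracy condition~\eqref{N} asks that the integral of the activity should not stay constant on the lines tangent to a small surface element carried by the movement.
\begin{itemize}
\item Under~\eqref{N}, we prove \emph{global uniqueness} among compactly supported $C^2$ images, if the attenuation is known on one half-space meeting the activity (Theorem~\ref{thm:unique}).
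The images need not be analytic, small or close to each other.
The condition holds for any given activity after almost every perturbation of the movement in a finite-dimensional family.
It also holds for generic smooth activities if $p=2$ and the movement bends every line, or if $p\geq3$ (Proposition~\ref{prop:generic}).
\item We prove \emph{Lipschitz stability} in $H^{-1/2}$ (Theorem~\ref{thm:stable}).
Here the activity is near a smooth one satisfying~\eqref{N}, the attenuation is known outside a compact subset $\Omega$ of the active region, and both are bounded in $H^s$ for an integer $s>p/2+2$.
Non-degeneracy over $\Omega$ is necessary and sufficient for the linearised estimate to hold on every initial time interval (Proposition~\ref{prop:linear}).
\item On the same classes, the minimax $L^2$ error for both images at dose $n$ is of order $n^{-s/(2s+p+1)}$, as if the attenuation were known (Theorem~\ref{thm:rate}).
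For a static or rigidly moving planar object, it decays more slowly than any power of $n$ (Proposition~\ref{prop:rigid}).
\end{itemize}

The main difficulty is that the difference of two solutions satisfies an integral equation whose coefficient depends on the unknown images, and so is only $C^2$.
The support theorems of~\cite{BQ,MST} require analytic weights, and uniqueness can fail for smooth ones~\cite{Boman}.
We borrow from those works the idea of arguing at a point where the support is touched from outside.
The local step is a new exponentially weighted estimate, which relies on time being continuous as in~\cite{PV}.

\subsection*{Outline of the paper}
Section~\ref{sec2} sets up the model and studies the non-degeneracy condition.
Uniqueness is proved in Section~\ref{sec3}.
Section~\ref{sec4} deals with stability and with estimation from list-mode data.
Section~\ref{sec5} discusses the hypotheses and what remains open.

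\section{Statistical model}\label{sec2}

\subsection{Notations}
We write $\LL$ for the manifold of unoriented lines of $\RR^p$, $p\geq2$, with a measure invariant under isometries, and $Xh(\ell):=\int_\ell h$.
For $\xi\in\Sph^{p-1}$, we set $S_\xi:=\Sph^{p-1}\cap\xi^\perp$.
For a compact $K$, the space $H^s_K$ consists of the elements of $H^s(\RR^p)$ supported in $K$.
By the Fourier slice theorem, $X\colon H^{-1/2}_K\to L^2(\LL)$ is bounded and injective.
The letters $C,c$ denote positive constants which may change from line to line.

We use two classical facts~\cite{Helgason}.
By the \emph{support theorem}, a compactly supported continuous function whose integrals vanish on all lines missing a closed ball is supported in that ball.
By \emph{Abel inversion}, any even function in $C_c^\infty((-R,R))$, evaluated at the distance from $\ell$ to the origin, equals $Xh(\ell)$ for a smooth radial $h$ supported in $\{|x|\leq R\}$.

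\subsection{Modelling}
A movement is a family of diffeomorphisms $\varphi_t$ of $\RR^p$, $t\in[0,1]$.
It acts on an image $h$ by the mass-preserving action
\[
h_t=\mathcal W_th:=|\det D\varphi_t^{-1}|\;h\circ\varphi_t^{-1}.
\]
This is natural for both images, since they are proportional to densities of tracer and of electrons.
With the velocity $v_t:=(\partial_t\varphi_t)\circ\varphi_t^{-1}$, we have
\begin{equation}\label{continuity}
\partial_th_t+\dv(v_th_t)=0.
\end{equation}

As in~\cite{PV}, emissions form a time-space Poisson process with intensity proportional to $f_t$.
Each emission picks a uniformly distributed direction, and is recorded on the resulting line $\ell$ with probability $e^{-Xa_t(\ell)}$.
By the marking, thinning and mapping theorems~\cite{LP}, the list-mode data $(t_j,\ell_j)$ form a Poisson process on $[0,1]\times\LL$ with intensity $n\beta_{f,a}$, where $n$ is the dose and
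\[
\beta_{f,a}(t,\ell):=e^{-Xa_t(\ell)}\,Xf_t(\ell).
\]

\subsection{Assumptions on the transformations}\label{sec:assumptions}
Throughout, the movement is known and \emph{admissible}, by which we mean the following.
\begin{description}
\item[Smoothness] The map $(t,x)\mapsto\varphi_t(x)$ is $C^\infty$, and $\varphi_0=\mathrm{Id}$.
\item[Analyticity] For each $t$, the maps $\varphi_t$ and $\partial_t\varphi_t$ are real-analytic on $\RR^p$.
\end{description}
In particular, each $v_t$ is real-analytic.
Flows of velocity fields built from Gaussian kernels, which are common in image registration, are examples.

\subsection{Non-degeneracy}
For $x\in\RR^p$ and $\theta\in\Sph^{p-1}$, let $\ell_t(x,\theta)$ be the line through $\varphi_t(x)$ with direction $D\varphi_t(x)\theta$, and set
\[
u_f(t,x,\theta):=Xf_t\big(\ell_t(x,\theta)\big).
\]

\begin{definition}
A pair $(x,\xi)\in\RR^p\times\Sph^{p-1}$ is \emph{frozen} for $f$ if, for some $T>0$, the function $(t,\theta)\mapsto u_f(t,x,\theta)$ is constant on $[0,T]\times S_\xi$.
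The non-degeneracy condition is
\begin{equation}\label{N}\tag{N}
\text{no pair $(x,\xi)$ such that $x+\xi^\perp$ meets $\{f>0\}$ is frozen for $f$.}
\end{equation}
\end{definition}

The condition does not involve the attenuation.
For a rigid planar movement, every pair is frozen.
The next result gives three situations in which~\eqref{N} holds.

\begin{proposition}\label{prop:generic}
Let $\varphi$ be an admissible movement.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\varphi_t=e^{\kappa(t)}\mathrm{Id}$ and $\kappa$ is constant on no interval $[0,T]$, then~\eqref{N} holds for every nonnegative $f\in C_c^2(\RR^p)$.
\item Let $f\in C^2_c(\RR^p)$ be nonnegative. For almost every $\alpha\in\RR^{2p}$, condition~\eqref{N} holds for $f$ and the movement $e^{\kappa(t)}\varphi_t$, where $\kappa(t)=\sum_{k=1}^{2p}\alpha_kt^k$.
\item Let $O$ be a bounded open set. If $p=2$, assume that no line meeting $O$ remains straight throughout an interval $[0,T]$. Then~\eqref{N} holds on a residual subset of the Baire space
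\[
\mathcal F_O:=\{f\in C^\infty(\RR^p): f>0\text{ on }O,\ f=0\text{ elsewhere}\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $\varphi_t$ by $e^{\kappa(t)}\varphi_t$ multiplies $u_f$ by $e^{(1-p)\kappa(t)}$.
Moreover, if $x+\xi^\perp$ meets $\{f>0\}$, then $u_f(0,x,\theta)>0$ for some $\theta\in S_\xi$.
This gives (i).

If~\eqref{N} fails in (ii), there are thus $(x,\theta)$ and an integer $N\geq2p$ such that
\[
(p-1)\,\kappa(i/N)=\log\frac{u_f(i/N,x,\theta)}{u_f(0,x,\theta)},\qquad i=1,\dots,2p,
\]
where $u_f$ refers to the unperturbed movement and all its values here are positive.
For fixed $N$, this Vandermonde system expresses $\alpha$ as a $C^1$ function of $(x,\theta)$, which ranges over a manifold of dimension $2p-1$.
Hence $\alpha$ lies in a countable union of null sets.

For (iii), note that $\mathcal F_O$ is a $G_\delta$ subset of a Fr\'echet space, and so is a Baire space.
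Fix $T>0$ and a pair $(x,\xi)$ whose hyperplane meets $O$.
The value $u_f(t,x,\theta)$ is the integral of $f$, against a positive weight, over the analytic curve $\varphi_t^{-1}(\ell_t(x,\theta))$.
As $(t,\theta)$ ranges over $[0,T]\times S_\xi$, infinitely many distinct such curves meet $O$.
For $p\geq3$, this is already true at $t=0$.
For $p=2$, the curves meet $O$ for small $t$, depend continuously on $t$, and by assumption do not all coincide.

Choose $2p+1$ of them, with parameters $(t_i,\theta_i)$, $0\leq i\leq2p$.
Two distinct curves intersect in a discrete set, so there are $\rho_1,\dots,\rho_{2p}\in C_c^\infty(O)$ with $u_{\rho_j}(t_i,x,\theta_i)=\delta_{ij}$.
Extend $\theta_i$ to a smooth function $\theta_i(\xi')\in S_{\xi'}$ near $\xi$, and set
\[
\Lambda_f(x',\xi'):=\big(u_f(t_i,x',\theta_i(\xi'))-u_f(t_0,x',\theta_0(\xi'))\big)_{1\leq i\leq2p}.
\]
The vectors $\Lambda_{\rho_j}$ form a basis of $\RR^{2p}$ on a compact neighbourhood $Z$ of $(x,\xi)$.
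For any $f$, the coefficients $\alpha$ for which $\Lambda_{f+\sum\alpha_j\rho_j}$ vanishes somewhere on $Z$ therefore form a smooth image of $Z$, which is a null set.
Hence the set of $f\in\mathcal F_O$ such that $\Lambda_f$ has no zero on $Z$ is dense, and it is open by compactness.
We conclude by taking $T=1/N$ for all integers $N$, and for each of them countably many sets $Z$ covering the pairs under consideration.
\end{proof}

\begin{remark}
The planar twist which rotates $x$ by the angle $t|x|^2$ satisfies the assumption in (iii).
Indeed, along a line which remains straight the normal component of $v_0$ is affine, whereas for $v_0(x)=|x|^2x^\perp$ it has degree three along every line.
\end{remark}

\section{Uniqueness}\label{sec3}

\subsection{Reduction to a linear equation}\label{sec:reduction}
Given two pairs $(f,a)$ and $(\tilde f,\tilde a)$, set $g:=\tilde f-f$ and $b:=\tilde a-a$.
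With the entire function $E(z):=(e^z-1)/z$, we have the exact identity
\begin{equation}\label{difference}
e^{X\tilde a_t}\big(\beta_{\tilde f,\tilde a}-\beta_{f,a}\big)=Xg_t-H\,Xb_t,\qquad H:=E(Xb_t)\,Xf_t.
\end{equation}
We therefore study the equation
\begin{equation}\label{linear}
Xg_t=H(t,\cdot)\,Xb_t,\qquad t\in[0,T],
\end{equation}
for real $g,b\in C_c^2(\RR^p)$ and an arbitrary real multiplier $H\in C^2([0,T]\times\LL)$.

Until Corollary~\ref{cor:support}, we fix a time and drop it from the notation.
We assume that at this time $g$ and $b$ are supported in a ball whose boundary contains a point of $\supp b$, and we choose a line tangent to the ball at that point.
A similarity preserves~\eqref{continuity}, \eqref{linear} and the analyticity of the velocity.
Writing $x=(x',\tau)\in\RR^d\times\RR$ with $d=p-1$, we may thus assume that the line is the $\tau$-axis, and that
\begin{equation}\label{position}
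\supp g\cup\supp b\subset B_1:=\{|x|^2\leq2x_1\},\qquad 0\in\supp b.
\end{equation}

We give the line $\{(y+\tau m,\tau):\tau\in\RR\}$ the coordinates $(y,m)\in\RR^{2d}$, and set
\[
Ph(y,m):=\int_\RR h(y+\tau m,\tau)\dd\tau.
\]
Since $Xh=(1+|m|^2)^{1/2}Ph$, equation~\eqref{linear} reads $Pg=H\,Pb$.
Differentiation under the integral gives
\begin{equation}\label{moments}
\nabla_mPh=\nabla_yP(\tau h).
\end{equation}
Our weight is $\psi(y,m):=y_1+2|m|^2$.
If the line $(y,m)$ contains a point $x\in B_1$, then $y_1=x_1-\tau m_1\geq|x|^2/2-\tau^2/4-|m|^2$, so that
\begin{equation}\label{weight}
\psi(y,m)\geq\tfrac14|x|^2+|m|^2,\qquad |y|\leq|x|\,(1+|m|).
\end{equation}

The first lemma is the moment argument of Strichartz~\cite{Strichartz}.

\begin{lemma}\label{lem:local}
If $h\in C^1$ is supported in $B_1$ and $Ph$ vanishes near $0$, then $h$ vanishes near $0$.
\end{lemma}

\begin{proof}
By~\eqref{weight}, $Ph=0$ on $\{\psi<c\}$ for some $c>0$.
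If $P(\tau^jh)$ vanishes on this set, so does $\partial_{y_1}P(\tau^{j+1}h)$ by~\eqref{moments}.
As $P(\tau^{j+1}h)=0$ on $\{\psi<0\}$, it then vanishes on $\{\psi<c\}$ too.
Taking $m=0$, all moments of $h(y,\cdot)$ vanish when $y_1<c$.
\end{proof}

\subsection{Weighted estimates}
For $\lambda\geq1$, let $\|F\|_\lambda:=\|e^{-\lambda\psi}F\|_{L^2(\RR^{2d})}$.
We denote by $\el$ any quantity of the form $Ce^{-c\lambda}$.
In the next lemma, its constants may depend on $\delta$, $U$ and $H$, but not on $\lambda$, $h$ or $k$.

We need the commutator theorem of Coifman and Meyer~\cite{CM}.
If $Q$ is a pseudodifferential operator with symbol in $S^1_{1,0}$ and $H$ is bounded and Lipschitz, then
\begin{equation}\label{commutator}
\|[Q,H]\|_{L^2\to L^2}\leq C\big(\|H\|_\infty+\|\nabla H\|_\infty\big),
\end{equation}
with $C$ uniform over bounded sets of symbols.

\begin{lemma}\label{lem:weighted}
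Let $0<\delta\leq1/2$, and let $h,k\in C^1$ be supported in $B_1\cap\{|x|\leq\delta\}$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For each neighbourhood $U$ of $0$ in $\RR^{2d}$, $\|(1+|m|)\mathbf 1_{U^c}Ph\|_\lambda\leq\el\|h\|_\infty$.
\item $\|P(\tau h)\|_\lambda\leq6\delta\|Ph\|_\lambda+\el\|h\|_\infty$.
\item If $H\in C_c^1(\RR^{2d})$ and $R:=Pk-H\,Ph$, then
\[
\|\nabla_mR\|_\lambda\leq7\delta\|\nabla_yR\|_\lambda+C_H\|Ph\|_\lambda+\el\big(\|h\|_\infty+\|k\|_\infty\big),
\]
where $C_H$ depends only on $H$ and $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{weight}, at points outside $U$ where $Ph\neq0$ we have $\psi\geq c+|m|^2/2$ and $|y|\leq1+|m|$.
Since $|Ph|\leq\|h\|_\infty$, this proves (i).

Let $(\eta,\nu)$ be the frequencies dual to $(y,m)$, and let $\zeta:=\lambda e_1+i\eta$.
For a function $F$ and $w=e^{-\lambda\psi}F$, we have
\begin{equation}\label{conjugation}
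\big(e^{-\lambda\psi}\nabla_yF\big)^\wedge=\zeta\,\widehat w,\qquad e^{-\lambda\psi}\nabla_mF=(\nabla_m+4\lambda m)w.
\end{equation}
In particular, $\lambda\|F\|_\lambda\leq\|\nabla_yF\|_\lambda$.
By~\eqref{weight}, $w\in H^1$ in every use of these formulae below.

Take now $w:=e^{-\lambda\psi}Ph$, and let $\tilde h(\zeta,\tau):=\int e^{-\zeta\cdot x'}h(x',\tau)\dd x'$.
Substituting $x'=y+\tau m$ and computing the Gaussian integral in $m$, we find
\[
\widehat w(\eta,\nu)=\Big(\frac{\pi}{2\lambda}\Big)^{d/2}\int_{-\delta}^{\delta}\tilde h(\zeta,\tau)\exp\Big(\frac{(\tau\zeta-i\nu)\cdot(\tau\zeta-i\nu)}{8\lambda}\Big)\dd\tau.
\]
The exponent has real part $\lambda\tau^2/8-|\nu-\tau\eta|^2/(8\lambda)$.
Where $|\nu|\geq2\delta|\zeta|$, we have $|\nu-\tau\eta|\geq|\nu|/2$, whence
\[
|\widehat w(\eta,\nu)|\leq Ce^{-|\nu|^2/(32\lambda)}\int_{-\delta}^\delta e^{\lambda\tau^2/8}|\tilde h(\zeta,\tau)|\dd\tau.
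\]
Since $x_1\geq\tau^2/2$ on $B_1$, Plancherel's theorem bounds the $L^2(\mathrm d\eta)$ norm of the last integral by $C\|h\|_\infty$.
Integrating over $|\nu|\geq2\delta\lambda$, we obtain
\begin{equation}\label{cone}
\big\||\nu|\,\mathbf 1_{\{|\nu|\geq2\delta|\zeta|\}}\,\widehat w\big\|_{L^2}\leq\el\|h\|_\infty.
\end{equation}

Let $w^+:=e^{-\lambda\psi}P(\tau h)$.
By~\eqref{moments} and~\eqref{conjugation},
\[
|\widehat{w^+}|\leq\frac{|\nu|}{|\zeta|}|\widehat w|+4|\widehat{mw}|.
\]
Part (i) gives $\|mw\|_{L^2}\leq\delta\|w\|_{L^2}+\el\|h\|_\infty$.
Together with~\eqref{cone}, this proves (ii).

For (iii), take a smooth $\chi\colon[0,\infty)\to[0,1]$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$.
Let $Q$ be the Fourier multiplier with symbol $i\nu\,\chi(|\nu|/(\delta|\zeta|))$.
The symbol of $\nabla_m-Q$ is bounded by $3\delta|\zeta|$.
Hence $w_R:=e^{-\lambda\psi}R$ satisfies
\[
\|\nabla_mR\|_\lambda\leq3\delta\|\nabla_yR\|_\lambda+\|Qw_R\|_{L^2}+4\lambda\|mw_R\|_{L^2}.
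\]
By (i), the last term is at most $4\delta\|\nabla_yR\|_\lambda+\el(\|h\|_\infty+\|k\|_\infty)$.
Next,
\[
Qw_R=Q\big(e^{-\lambda\psi}Pk\big)-H\,Qw-[Q,H]w,
\]
and~\eqref{cone} controls the first two terms.

It remains to bound the commutator uniformly in $\delta$ and $\lambda$.
In the variable $m'=\delta m$, the operator $Q$ becomes $\delta$ times the multiplier $i\nu'\chi(|\nu'|/|\zeta|)$.
This symbol is bounded by $|\nu'|$, and is smooth and homogeneous of degree one in $(\lambda,\eta,\nu')\neq0$.
It is thus bounded in $S^1_{1,0}$ uniformly in $\lambda\geq1$.
The change of variable multiplies the Lipschitz constant of $H$ by at most $1/\delta$.
The two factors cancel, and~\eqref{commutator} gives $\|[Q,H]\|\leq C_H$.
\end{proof}

\begin{remark}
Combining an exponential weight with Gaussian localisation in frequency is reminiscent of Tataru's approach to unique continuation~\cite{Tataru}.
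Here the localisation~\eqref{cone} comes from the transform $P$ itself, which is why $H$ need not be analytic in any variable.
\end{remark}

\subsection{Constancy of the multiplier}
Write the velocity as $v=(v',v_p)$, and define
\[
V(y,m,\tau):=(v'-m\,v_p)(y+\tau m,\tau)=\sum_{j\geq0}V_j(y,m)\,\tau^j.
\]
By analyticity and Cauchy's estimates, there are $\varrho>0$ and a neighbourhood $U_0$ of $0$ such that this expansion is valid on $U_0$ for $|\tau|<\varrho$, with
\begin{equation}\label{cauchy}
|V_j|+|\nabla_yV_j|\leq C\varrho^{-j}.
\end{equation}
We set
\[
q:=\partial_tH+V_0\cdot\nabla_yH+V_1\cdot\nabla_mH.
\]
When the movement carries the point $0$ and the direction of the $\tau$-axis, the line they define has velocity $(\dot y,\dot m)=(v'(0),\partial_\tau v'(0))=(V_0(0),V_1(0))$.
Thus $q(0)$ is the derivative of $H$ along this moving line.

\begin{proposition}\label{prop:time}
Under~\eqref{linear} and~\eqref{position}, we have $q(0)=0$.
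\end{proposition}

\begin{proof}
Assume that $q(0)\neq0$.
At the fixed time, we cut off $H$ away from $0$ once and for all, so that $H\in C_c^2(\RR^{2d})$.
Let $\delta\leq\min(1/2,\varrho/14)$, to be chosen later.
In this proof, constants $C$ are independent of $\delta$, $\lambda$ and $j$, while the constants in $\el$ are independent of $\lambda$ and $j$.

\emph{Step 1: two identities.}
Let $\chi$ be smooth, with $0\leq\chi\leq1$, equal to one for $|x|\leq\delta/2$ and supported in $\{|x|\leq\delta\}$.
Define
\[
M_j:=P(\tau^j\chi b),\qquad R_j:=P(\tau^j\chi g)-HM_j.
\]
By~\eqref{moments}, we have on all of $\RR^{2d}$
\begin{equation}\label{recursion}
\nabla_yR_{j+1}=\nabla_mR_j+M_j\nabla_mH-M_{j+1}\nabla_yH.
\end{equation}
By~\eqref{weight}, there is an open neighbourhood $U\subset U_0$ of $0$ whose lines meet $B_1$ only in $\{|x|<\delta/2\}$.
We take it so small that, on $U$, the function $H$ is unmodified and $|q|\geq|q(0)|/2$.
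Then $M_0=Pb$ and $R_0=0$ on $U$.

Integration along the line shows that $P(\partial_\tau h)=-m\cdot\nabla_yPh$.
Hence~\eqref{continuity} yields, on $U$ and for $h\in\{g,b\}$,
\[
\partial_tPh=-\dv_y\int V(y,m,\tau)\,h(y+\tau m,\tau)\dd\tau=-\dv_y\sum_{j\geq0}V_j\,P(\tau^j\chi h).
\]
The series may be differentiated termwise by~\eqref{cauchy}.
Differentiating~\eqref{linear} in time, we obtain
\[
0=(\partial_tH)M_0+\sum_{j\geq0}(V_j\cdot\nabla_yH)M_j+\sum_{j\geq1}\dv_y(V_jR_j)\qquad\text{on }U.
\]
Inserting~\eqref{recursion} with $j=0$ in the term $V_1\cdot\nabla_yR_1$ gives
\begin{equation}\label{master}
-qM_0=\sum_{j\geq2}\big((V_j\cdot\nabla_yH)M_j+V_j\cdot\nabla_yR_j\big)+\sum_{j\geq1}(\dv_yV_j)R_j\qquad\text{on }U.
\end{equation}

\emph{Step 2: geometric decay.}
Since $\|\tau^j\chi b\|_\infty\leq\delta^j\|b\|_\infty$, Lemma~\ref{lem:weighted}(ii) gives $\|M_{j+1}\|_\lambda\leq6\delta\|M_j\|_\lambda+\delta^j\el$.
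By induction,
\[
\|M_j\|_\lambda\leq(6\delta)^jN_\lambda,\qquad N_\lambda:=\|M_0\|_\lambda+\el.
\]
We enlarge the term $\el$ in $N_\lambda$ as needed, independently of $j$.
As $R_0$ vanishes on $U$, Lemma~\ref{lem:weighted}(i), applied to $\chi g$, $\chi b$ and their first derivatives, gives $\|\nabla_yR_0\|_\lambda\leq N_\lambda$.
By~\eqref{recursion} and Lemma~\ref{lem:weighted}(iii),
\[
\|\nabla_yR_{j+1}\|_\lambda\leq7\delta\|\nabla_yR_j\|_\lambda+C(6\delta)^jN_\lambda.
\]
A second induction yields
\[
\lambda\|R_j\|_\lambda\leq\|\nabla_yR_j\|_\lambda\leq C(7\delta)^{j-1}N_\lambda,\qquad j\geq1.
\]

\emph{Step 3: absorption.}
We insert these bounds and~\eqref{cauchy} in~\eqref{master}, and sum the series using $7\delta/\varrho\leq1/2$.
Outside $U$, we bound $M_0$ by Lemma~\ref{lem:weighted}(i).
The result is
\[
\|M_0\|_\lambda\leq C\big(\delta+\lambda^{-1}\big)\big(\|M_0\|_\lambda+\el\big)+\el.
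\]
Fix $\delta$ such that $C\delta\leq1/4$.
For all large $\lambda$ we then have $\|M_0\|_\lambda\leq\el$, say $\|M_0\|_\lambda=O(e^{-2c\lambda})$.
Consequently
\[
\|M_0\|_{L^2(\{\psi<c\})}\leq e^{c\lambda}\|M_0\|_\lambda\xrightarrow[\lambda\to\infty]{}0.
\]
So $Pb$ vanishes near $0$, and Lemma~\ref{lem:local} contradicts $0\in\supp b$.
\end{proof}

When $p\geq3$, the line can also be turned within the tangent hyperplane.
The next proof applies John's range condition~\cite{John} to both sides of~\eqref{linear}, much as~\cite{DRN} does with the range condition for time of flight.

\begin{proposition}\label{prop:pencil}
Under~\eqref{position}, if $Pg=H\,Pb$, then $\partial_{m_i}H(0)=0$ for $2\leq i\leq d$.
\end{proposition}

\begin{proof}
By~\eqref{moments},
\[
\nabla_y\big(P(\tau g)-HP(\tau b)\big)=Pb\,\nabla_mH-P(\tau b)\nabla_yH.
\]
Equating the mixed derivatives in $y_1$ and $y_i$, and using~\eqref{moments} again, we get
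\[
\big(H_{m_i}\partial_{y_1}-H_{m_1}\partial_{y_i}+H_{y_1}\partial_{m_i}-H_{y_i}\partial_{m_1}\big)Pb=(H_{m_1y_i}-H_{m_iy_1})\,Pb,
\]
where subscripts denote derivatives.
This is a homogeneous linear differential equation along the integral curves of a $C^1$ vector field.
The derivative of $\psi$ along that field at $0$ is $H_{m_i}(0)$.
If it is nonzero, every point near $0$ lies on a short integral curve entering $\{\psi<0\}$, where $Pb=0$.
Then $Pb$ vanishes near $0$, and Lemma~\ref{lem:local} again contradicts~\eqref{position}.
\end{proof}

We now return to the original coordinates and let time vary.

\begin{corollary}\label{cor:support}
Let $g,b\in C_c^2(\RR^p)$ and $H\in C^2([0,T]\times\LL)$ satisfy~\eqref{linear}.
Let $B$ be a closed ball containing $\supp b$, let $x_0\in\partial B\cap\supp b$, and let $\xi$ be the outer unit normal to $B$ at $x_0$.
Then there is $T'>0$ such that, for $(t,\theta)\in[0,T']\times S_\xi$,
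\[
Xb_t\big(\ell_t(x_0,\theta)\big)=0\qquad\text{and}\qquad H\big(t,\ell_t(x_0,\theta)\big)\text{ is constant}.
\]
\end{corollary}

\begin{proof}
By~\eqref{linear} at $t=0$ and the support theorem, $\supp g\subset B$.
Write $B=\{\rho\leq0\}$, where $\rho$ is quadratic with Hessian $2\,\mathrm{Id}$.
Set $\rho^t:=\rho\circ\varphi_t^{-1}$ and $x_t:=\varphi_t(x_0)$.
For $t\leq T'$ small enough, the Hessian of $\rho^t$ is at least $\mathrm{Id}$ on a fixed ball containing $\varphi_t(B)$.
Therefore
\[
\varphi_t(B)\subset\big\{x:\nabla\rho^t(x_t)\cdot(x-x_t)+\tfrac12|x-x_t|^2\leq0\big\}.
\]
The right-hand side is a ball containing the supports of $g_t$ and $b_t$.
The lines $\ell_t(x_0,\theta)$, $\theta\in S_\xi$, are tangent to it at $x_t\in\supp b_t$, so $Xb_t$ vanishes on them.
By Proposition~\ref{prop:time}, $H(t,\ell_t(x_0,\theta))$ does not depend on $t\in[0,T']$.
For $p=2$, the two points of $S_\xi$ give the same line.
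For $p\geq3$, the sphere $S_\xi$ is connected, and Proposition~\ref{prop:pencil} shows that the differential in $\theta$ vanishes.
\end{proof}

\subsection{Global uniqueness}

\begin{theorem}\label{thm:unique}
Let the movement be admissible, and let $f,a,\tilde f,\tilde a\in C_c^2(\RR^p)$, where $f\geq0$ satisfies~\eqref{N}.
Assume that $a=\tilde a$ on an open half-space which meets $\{f>0\}$.
If $\beta_{f,a}=\beta_{\tilde f,\tilde a}$ on $[0,T]\times\LL$ for some $T>0$, then $f=\tilde f$ and $a=\tilde a$.
\end{theorem}

\begin{proof}
By~\eqref{difference}, the differences $g,b$ satisfy~\eqref{linear} with $H=E(Xb_t)Xf_t$.
Suppose that $b\neq0$, and let $\sigma(\xi):=\max_{x\in\supp b}x\cdot\xi$.
Choose a point $z$ of the half-space with $f(z)>0$.
The continuous function $\sigma(\xi)-z\cdot\xi$ takes opposite signs at the two unit normals of the half-space.
It therefore vanishes at some $\xi_0\in\Sph^{p-1}$.

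Let $x_R$ be a point of $\supp b$ farthest from $-R\xi_0$.
The ball centred at $-R\xi_0$ with $x_R$ on its boundary contains $\supp b$, and its outer normal $\xi_R$ at $x_R$ tends to $\xi_0$ as $R\to\infty$.
The distance from $z$ to $x_R+\xi_R^\perp$ is $|\sigma(\xi_R)-z\cdot\xi_R|$, which tends to zero.
So this hyperplane meets $\{f>0\}$ for large $R$.

We apply Corollary~\ref{cor:support} at $x_R$.
On the lines it concerns, $Xb_t=0$ and hence $H=Xf_t$.
The pair $(x_R,\xi_R)$ is thus frozen, which contradicts~\eqref{N}.
We conclude that $b=0$, so that $Xg=0$ and $g=0$.
\end{proof}

\begin{remark}
Neither hypothesis can simply be removed, as the static case shows.
If $f$ and $b$ are smooth and radial, Abel inversion provides $\tilde f$ with $X\tilde f=e^{Xb}Xf$, and $(\tilde f,a+b)$ has the same data as $(f,a)$, however small the support of $b$.
If $f$ is arbitrary, it provides $b$ with $Xb=1$ on all lines meeting $\supp f$, and then $(ef,a+b)$ has the same data as $(f,a)$.
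For $p\geq3$, this second ambiguity is compatible with~\eqref{N}.
\end{remark}

\section{Stability and estimation}\label{sec4}

We fix a closed ball $K$, and a nonempty compact $\Omega\subset K$ which is the closure of its interior.
We also fix smooth nonnegative images $f^\star,a^\star$, supported in $K$ and positive on $\Omega$.
The attenuation will be unknown in $\Omega$ only.

\subsection{The linearised problem}
For $(g,b)\in H_K^{-1/2}\times H_\Omega^{-1/2}$, we define
\[
L_T(g,b):=Xg_t-Xf^\star_t\,Xb_t\in L^2([0,T]\times\LL).
\]
Passing from ellipticity and injectivity to an estimate is a standard scheme, see for instance~\cite{FSU,Stefanov}.
Here injectivity comes from Corollary~\ref{cor:support}.

\begin{proposition}\label{prop:linear}
For an admissible movement, the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item No pair $(x,\xi)$ with $x\in\Omega$ is frozen for $f^\star$.
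\item For every $T\in(0,1]$ there is $C_T$ such that, on $H_K^{-1/2}\times H_\Omega^{-1/2}$,
\[
\|g\|_{H^{-1/2}}+\|b\|_{H^{-1/2}}\leq C_T\|L_T(g,b)\|_{L^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k$ be smooth on $[0,T]\times\LL$.
Up to a positive constant, the kernel of $\int_0^T\mathcal W_t^*X^*k(t,\cdot)X\mathcal W_t\dd t$ is
\[
\int_0^T\frac{k\big(t,\text{line through }\varphi_t(x)\text{ and }\varphi_t(z)\big)}{|\varphi_t(x)-\varphi_t(z)|^{p-1}}\dd t.
\]
In polar coordinates $z=x+r\theta$, this operator has the form
\[
h\mapsto\int_{\Sph^{p-1}}\int_\RR A(x,r,\theta)h(x+r\theta)\dd r\dd\theta
\]
with $A$ smooth.
Such an operator is classical pseudodifferential of order $-1$, with principal symbol $2\pi\int_{S_\xi}A(x,0,\theta)\dd\theta$ for $|\xi|=1$, see~\cite{FSU}.
Hence the formal normal operator $L_T^*L_T$ is a system of order $-1$ on $\RR^p$, with principal symbol
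\[
\Sigma(x,\xi)=c\int_0^T\int_{S_\xi}\begin{pmatrix}1&-u\\-u&u^2\end{pmatrix}\frac{\dd\theta\dd t}{|D\varphi_t(x)\theta|^{p-1}},\qquad u=u_{f^\star}(t,x,\theta),\quad|\xi|=1.
\]
This matrix is positive semidefinite.
By the Cauchy--Schwarz inequality, it is definite exactly when $u$ is not constant on $[0,T]\times S_\xi$.

Assume (ii), and test it on $w\,\rho(x)e^{i\omega x\cdot\xi}$, with $w\in\RR^2$ and $\rho$ smooth and supported in the interior of $\Omega$.
Letting $\omega\to\infty$ gives $\Sigma\geq c\,\mathrm{Id}$ over the interior of $\Omega$, and hence over $\Omega$.
As $T$ is arbitrary, (i) follows.

Assume (i).
Then $\Sigma$ is definite over an open neighbourhood of $\Omega$.
Take a smooth cut-off $\chi$ supported in this neighbourhood and equal to one near $\Omega$.
Add $(1-\chi)(1-\Delta)^{-1/2}(1-\chi)$ to the lower right entry of $L_T^*L_T$.
The resulting system is elliptic on $\RR^p$, because $\Sigma_{11}>0$, and it agrees with $L_T^*L_T$ when $\supp b\subset\Omega$.
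Since $L_T^*$ maps $L^2$ to $H^{1/2}_{\mathrm{loc}}$, the elliptic estimate gives
\[
\|(g,b)\|_{H^{-1/2}}\leq C\|L_T(g,b)\|_{L^2}+C\|(g,b)\|_{H^{-1}}.
\]
The embedding $H_K^{-1/2}\subset H^{-1}$ is compact, so (ii) follows once $L_T$ is known to be injective.
If $L_T(g,b)=0$, then $g$ and $b$ are smooth by elliptic regularity, and we may take them real.
Were $b$ nonzero, Corollary~\ref{cor:support} with $H=Xf_t^\star$ would produce a frozen pair over $\supp b\subset\Omega$.
So $b=0$, and then $g=0$.
\end{proof}

\subsection{Lipschitz stability}
Fix an integer $s>p/2+2$ and $M>0$.
For $r\in(0,\infty]$, let $\Adm_r$ be the set of pairs $(f,a)$ of nonnegative functions supported in $K$ such that
\[
\|f-f^\star\|_{H^s}\leq M,\quad\|a-a^\star\|_{H^s}\leq M,\quad\supp(a-a^\star)\subset\Omega,\quad\|f-f^\star\|_\infty\leq r.
\]
These sets are compact in $C^2\times C^2$.
Since $M$ is arbitrary, the attenuation need not be close to $a^\star$ in $\Omega$.

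\begin{theorem}\label{thm:stable}
Let the movement be admissible and let $f^\star$ satisfy~\eqref{N}.
There are $r,C>0$ such that, for all $(f,a)\in\Adm_r$ and $(\tilde f,\tilde a)\in\Adm_\infty$,
\[
\|\tilde f-f\|_{H^{-1/2}}+\|\tilde a-a\|_{H^{-1/2}}\leq C\|\beta_{\tilde f,\tilde a}-\beta_{f,a}\|_{L^2([0,1]\times\LL)}.
\]
\end{theorem}

\begin{proof}
In~\eqref{difference}, we have $\|H-Xf_t^\star\|_\infty\leq C(r+\|b\|_\infty)$.
Proposition~\ref{prop:linear} therefore gives
\[
\|g\|_{H^{-1/2}}+\|b\|_{H^{-1/2}}\leq C\|\beta_{\tilde f,\tilde a}-\beta_{f,a}\|_{L^2}+C(r+\|b\|_\infty)\|b\|_{H^{-1/2}}.
\]
There is thus $r_0>0$ such that the claim holds when $r\leq r_0$ and $\|b\|_\infty\leq r_0$.

The left-hand side is bounded.
It therefore remains to show that, for $r$ small enough, $\|\beta_{\tilde f,\tilde a}-\beta_{f,a}\|_{L^2}$ is bounded away from zero when $\|b\|_\infty\geq r_0$.
Otherwise, we let $r\to0$ and extract limits in $C^2$.
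This yields $(f^\star,a)$ and $(\tilde f,\tilde a)$ in $\Adm_\infty$ with the same intensity and $a\neq\tilde a$.
But $a=\tilde a$ on the half-space $\{x_1>\max_\Omega x_1\}$, which meets $\{f^\star>0\}$ because this open set contains $\Omega$.
This contradicts Theorem~\ref{thm:unique}.
\end{proof}

\subsection{Minimax rate}
We consider the risk
\[
\mathcal R_n:=\inf_{(\hat f,\hat a)}\ \sup_{(f,a)\in\Adm_r}\mathbb E\big[\|\hat f-f\|_{L^2}^2+\|\hat a-a\|_{L^2}^2\big],
\]
where the infimum is over estimators based on the list-mode data at dose $n$.
For $p=2$, the exponent below is the one found by Johnstone and Silverman~\cite{JS} for static PET without attenuation.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:stable}, and with the same $r$,
\[
c\,n^{-2s/(2s+p+1)}\leq\mathcal R_n\leq C\,n^{-2s/(2s+p+1)}
\]
for all large $n$.
The lower bound already holds for estimating $f$ when $a=a^\star$ is known.
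\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\epsilon:=n^{-(s+1/2)/(2s+p+1)}$.
By the entropy bound for Sobolev embeddings~\cite{ET}, $\Adm_r$ contains an $\epsilon$-net $\mathcal N$ for the $H^{-1/2}$ norm, with
\[
\log\#\mathcal N\leq C\epsilon^{-p/(s+1/2)}=Cn\epsilon^2.
\]
Let $(\hat f,\hat a)\in\mathcal N$ be a pair whose intensity $\hat\beta$ minimises $\|\hat\beta\|_{L^2}^2-\frac2n\sum_j\hat\beta(t_j,\ell_j)$.

On $\Adm_r$, the intensities are uniformly bounded, and Lipschitz from $H^{-1/2}$ to $L^2$.
The true intensity $\beta$ is thus within $C_0\epsilon$ of an intensity $\beta_0$ of the net, for some constant $C_0$.
Set $Z(h):=\frac1n\sum_jh(t_j,\ell_j)-\int h\beta$.
The Laplace functional of a Poisson process~\cite{LP} yields Bernstein's inequality
\[
\mathbb P\big(Z(h)\geq z\big)\leq\exp\Big(-\frac{nz^2}{2\int h^2\beta+\frac23\|h\|_\infty z}\Big),\qquad z>0.
\]
An intensity $\beta'$ of the net at distance $D\geq2C_0\epsilon$ from $\beta$ can only be selected if $2Z(\beta'-\beta_0)\geq3D^2/4$.
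As $\|\beta'-\beta_0\|_{L^2}\leq3D/2$, this has probability at most $e^{-cnD^2}$.
A union bound and integration of the tail give $\mathbb E\|\hat\beta-\beta\|_{L^2}^2\leq C\epsilon^2$.

By Theorem~\ref{thm:stable}, the same bound holds for the squared $H^{-1/2}$ errors of $\hat f$ and $\hat a$.
We conclude with Jensen's inequality and the interpolation inequality
\[
\|h\|_{L^2}\leq\|h\|_{H^{-1/2}}^{2s/(2s+1)}\|h\|_{H^s}^{1/(2s+1)}.
\]

\emph{Lower bound.}
Let $w:=n^{-1/(2s+p+1)}$, and take disjoint balls of radius $w$ in $\Omega$, with centres $x_k$, whose number is of order $w^{-p}$.
Let $\rho\geq0$ be a nonzero smooth function supported in the unit ball.
For a small constant $c_0$, the activities
\[
f^\star+c_0w^s\sum_k\omega_k\,\rho\Big(\frac{\cdot-x_k}{w}\Big),\qquad\omega_k\in\{0,1\},
\]
paired with $a^\star$, belong to $\Adm_r$.
Flipping one $\omega_k$ changes the intensity by $O(c_0w^{s+1})$ on a set of measure $O(w^{p-1})$.
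On this set the intensity is bounded below, since $f^\star>0$ on $\Omega$.
The Kullback--Leibler divergence between the two laws is therefore at most $Cc_0^2nw^{2s+p+1}=Cc_0^2$.
Assouad's lemma~\cite{Tsybakov} bounds the risk from below by $c\,w^{-p}w^{2s+p}=c\,w^{2s}$.
\end{proof}

\subsection{Rigid movements}
In the plane, the rate of Theorem~\ref{thm:rate} is due to the deformation.

\begin{proposition}\label{prop:rigid}
Let $p=2$, and let every $\varphi_t$ be an isometry.
For any $f^\star,a^\star,\Omega,s,M,r$ as in the definition of $\Adm_r$, and every $\gamma>0$, we have $n^\gamma\mathcal R_n\to\infty$.
\end{proposition}

\begin{proof}
The intensity at time $t$ is obtained from the one at time $0$ by a measure-preserving map of $\LL$, so it suffices to compare intensities at $t=0$.
We may assume that $\{|x|\leq3R\}\subset\Omega$, and we write lines as $\{x\cdot\omega=z\}$ with $\omega\in\Sph^1$.
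Take a nonzero $\rho\in C_c^\infty((0,R))$, and for large $k$ set
\[
w_k(z):=k^{-s-2}\rho(|z|)\cos(kz),\qquad F_k(z,\omega):=w_k(z)\,Xf^\star(z,\omega).
\]
Abel inversion gives $b_k$, supported in $\{|x|\leq R\}$, with $Xb_k=\log(1+w_k)$.

We next solve $Xg=F_k$ approximately.
Let $\kappa\in C_c^\infty((0,\infty))$ equal one near $1$, and define the real Schwartz function
\[
G_k(x):=\frac1{(2\pi)^2}\int_{\Sph^1}\int_0^\infty\int_\RR e^{i\sigma(x\cdot\omega-z)}\kappa(\sigma/k)\,F_k(z,\omega)\,\sigma\dd z\dd\sigma\dd\omega.
\]
By the Fourier slice theorem, $XG_k=\kappa(|D_z|/k)F_k$.
This differs from $F_k$ by $O(k^{-j})$ in $L^2$ for every $j$, because $F_k$ is a constant multiple of $\cos(kz)$ times a fixed test function.
For $|x|\geq2R$ and $|z|\leq R$, substitute $\sigma=k\sigma'$.
The phase $\sigma'(x\cdot\omega-z)$ has gradient at least $c|x|$ in $(\sigma',\omega)$, so integration by parts gives $G_k(x)=O((k|x|)^{-j})$ for every $j$.
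Let $g_k:=\chi G_k$, where the cut-off $\chi$ equals one for $|x|\leq2R$ and is supported in $\{|x|\leq3R\}$.
Then $\|Xg_k-F_k\|_{L^2}=O(k^{-j})$ for every $j$.

The Fourier slice theorem also shows that $g_k$ and $b_k$ tend to zero in $H^s$.
Hence $(f^\star+g_k,a^\star+b_k)\in\Adm_r$ for large $k$.
Since $X$ is bounded, both $g_k$ and $b_k$ have $L^2$ norm at least $ck^{-s-2}$.
On the other hand, the intensity of this pair differs from that of $(f^\star,a^\star)$ by
\[
e^{-Xa^\star}\,\frac{Xg_k-F_k}{1+w_k},
\]
which has fixed compact support and is therefore $O(k^{-j})$ in $L^1$ for every $j$.
Take $k=n^{\gamma/(4s+8)}$.
The total variation distance between the two Poisson laws is $O(nk^{-j})$, and so tends to zero.
Le Cam's two-point bound~\cite{Tsybakov} gives $\mathcal R_n\geq ck^{-2s-4}=cn^{-\gamma/2}$.
\end{proof}

\section{Discussion and perspectives}\label{sec5}

\subsection{The role of the dimension}
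The symbol $\Sigma$ shows that activity and attenuation are told apart by the variance of $u_f$ over $[0,T]\times S_\xi$.
In the plane, only time can supply this variance.
For $p\geq3$, the directions can supply it as well.
If $u_f(0,x,\cdot)$ is non-constant on $S_\xi$ for all the pairs in~\eqref{N}, the proof of Theorem~\ref{thm:unique} needs only Proposition~\ref{prop:pencil} and the data at $t=0$.
By Proposition~\ref{prop:generic}(iii) with $\varphi_t=\mathrm{Id}$, this is the case for generic smooth activities.
Deformation is still needed for exceptional ones, such as radial activities.

\subsection{Errors in the movement}
In the setting of Theorem~\ref{thm:stable}, suppose that $(f,a)\in\Adm_r$ actually moves by diffeomorphisms within a small distance $\epsilon$ of $\varphi_t$ in $C^1$, uniformly in $t$.
These need not be analytic.
The intensity then changes by $O(\epsilon)$.
By the theorem, any pair in $\Adm_\infty$ which best fits this intensity in $L^2$, under the movement $\varphi$, is within $O(\epsilon)$ of $(f,a)$ in $H^{-1/2}$.
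A similar robustness was observed numerically in~\cite{PV} for the activity alone.

\subsection{Limits of the approach}
We do not know whether Theorem~\ref{thm:unique} holds for movements which are merely smooth, or for discontinuous images.
Proposition~\ref{prop:time} differentiates the data in time, and so does not apply to finitely many gates.
Finite detector size, scatter and random coincidences are not modelled.
The stability constant comes from compactness, so the results do not say how large a deformation is needed at a clinical dose.

\subsection{Numerical implementation}
The estimator of Theorem~\ref{thm:rate} searches a net and is not meant for computation.
A natural practical scheme would alternate the ML-EM iteration of~\cite{PV} for the activity with an attenuation update of the type used in~\cite{Nuyts}.
Whether it converges under~\eqref{N}, and whether it attains the same rate, are open questions.

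\begin{thebibliography}{99}

\bibitem{Boman} J. Boman, An example of non-uniqueness for a generalized Radon transform, \emph{J. Anal. Math.} 61 (1993), 395--401.

\bibitem{BQ} J. Boman and E. T. Quinto, Support theorems for real-analytic Radon transforms, \emph{Duke Math. J.} 55 (1987), 943--948.

\bibitem{Bousse} A. Bousse et al., Maximum-likelihood joint image reconstruction/motion estimation in attenuation-corrected respiratory gated PET/CT using a single attenuation map, \emph{IEEE Trans. Med. Imaging} 35 (2016), 217--228.

\bibitem{Censor} Y. Censor, D. E. Gustafson, A. Lent and H. Tuy, A new approach to the emission computerized tomography problem: simultaneous calculation of attenuation and activity coefficients, \emph{IEEE Trans. Nucl. Sci.} 26 (1979), 2775--2779.

\bibitem{CM} R. R. Coifman and Y. Meyer, Commutateurs d'int\'egrales singuli\`eres et op\'erateurs multilin\'eaires, \emph{Ann. Inst. Fourier} 28 (1978), 177--202.

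\bibitem{DRN} M. Defrise, A. Rezaei and J. Nuyts, Time-of-flight PET data determine the attenuation sinogram up to a constant, \emph{Phys. Med. Biol.} 57 (2012), 885--899.

\bibitem{DS} DS-MLAA: Resolving crosstalk and scale ambiguity in joint activity-attenuation PET reconstruction, preprint, arXiv:2612.10156 (2026).

\bibitem{ET} D. E. Edmunds and H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press, 1996.

\bibitem{Elhamiasl} M. Elhamiasl et al., Joint estimation of activity, attenuation and motion in respiratory-self-gated time-of-flight PET, arXiv:2412.15018 (2024).

\bibitem{FSU} B. Frigyik, P. Stefanov and G. Uhlmann, The X-ray transform for a generic family of curves and weights, \emph{J. Geom. Anal.} 18 (2008), 89--108.

\bibitem{HQ} B. N. Hahn and E. T. Quinto, Detectable singularities from dynamic Radon data, \emph{SIAM J. Imaging Sci.} 9 (2016), 1195--1225.

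\bibitem{Helgason} S. Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.

\bibitem{HR} S. Holman and P. Richardson, Simultaneous recovery of attenuation and source density in SPECT, arXiv:2206.10208 (2022).

\bibitem{John} F. John, The ultrahyperbolic differential equation with four independent variables, \emph{Duke Math. J.} 4 (1938), 300--322.

\bibitem{JS} I. M. Johnstone and B. W. Silverman, Speed of estimation in positron emission tomography and related inverse problems, \emph{Ann. Statist.} 18 (1990), 251--280.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{MST} M. Mazzucchelli, M. Salo and L. Tzou, A general support theorem for analytic double fibration transforms, arXiv:2306.05906 (2023).

\bibitem{Nuyts} J. Nuyts et al., Simultaneous maximum a posteriori reconstruction of attenuation and activity distributions from emission sinograms, \emph{IEEE Trans. Med. Imaging} 18 (1999), 393--403.

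\bibitem{PV} C. Pouchol and O. Verdier, Statistical model and ML-EM algorithm for emission tomography with known movement, arXiv:2004.02444 (2020).

\bibitem{Stefanov} P. Stefanov, The identification problem for the attenuated X-ray transform, \emph{Amer. J. Math.} 136 (2014), 1215--1247.

\bibitem{Strichartz} R. S. Strichartz, Radon inversion---variations on a theme, \emph{Amer. Math. Monthly} 89 (1982), 377--384.

\bibitem{Tataru} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial Differential Equations} 20 (1995), 855--884.

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
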